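# GLOBAL DOMINANCE OF GREEDY-PROMPT FLOWS BY SLIDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), the greedy-prompt flow follows the single-prompt gradient with the largest projection onto the population gradient. A recent theorem states that, under a projection–steering condition, this flow is never behind the standard gradient flow, even after its parallel advantage is normalized away. The existing proof reparameterizes both flows by objective level, applies Grönwall's inequality to the logarithm of their speed ratio, and returns to real time through a continuation argument based on a Polyak–Łojasiewicz (PL) inequality. We give a proof with none of these steps. If the normalized flow were ever behind, a time shift of the standard objective curve would touch its curve from above. This is impossible, because at a tangency the normalized flow accelerates faster. The argument proves the full theorem, removes the PL assumption, and needs the level-speed assumption only for states of equal speed.

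## 1 INTRODUCTION

RLVR maximizes an average $J(\theta)=\mathbb E_{x\sim d_0}[J_x(\theta)]$ of single-prompt returns. The paper *Greedy-Prompt Policy Gradient Flow* [Anonymous, 2026], cited below as [GPF], compares the vanilla gradient flow of $J$ with a normalized greedy flow driven by one prompt at a time. Both flows satisfy

$$\frac{\mathrm d}{\mathrm dt}J(\theta_t)=W(\theta_t),\qquad W=\|\nabla J\|_2^2. \tag{1}$$

Nevertheless, the main theorem of [GPF] gives conditions under which the normalized flow has at least the vanilla objective value at every time. Its proof first establishes a speed advantage at every objective level. Two questions follow: (1) must the speeds be compared along the whole trajectory? and (2) is a convergence assumption needed to order two flows?

The answer to both is no. The flows are autonomous, so a time shift of a vanilla trajectory is again a vanilla trajectory. An extremal shift turns any failure of dominance into a tangency of two objective curves, and it suffices to examine that one point. We contribute the following.

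- **Dominance from a single tangency.** One maximization over a compact set replaces the level reparameterization, the differential inequality, the Grönwall estimate, the arrival-time integral, and the continuation argument of [GPF, App. J.1].
- **The full statement under weaker assumptions.** We prove both dominance theorems of [GPF], allowing infinitely many prompts and arbitrary measurable switching. The PL assumption is dropped, and the Lipschitz condition on level speeds is reduced to the case of equal speeds.

## 2 PRELIMINARIES

**Setting and Related Work.** We use the contextual-bandit model of [GPF]. App. A recalls it and credits the ideas we build on, chiefly the averaging step of [GPF] and the sliding method [Berestycki & Nirenberg, 1991]. The proofs, in Apps. B and C, invoke no result from these works.

## 3 PROMPT-CONDITIONED DYNAMICS

**The Greedy Oracle.** As in [GPF], fix a measurable selection $x^*(\theta)\in\arg\max_{x\in\mathcal X}\langle\nabla J(\theta),\nabla J_x(\theta)\rangle$, where the maximum is assumed to be attained. Wherever $W>0$, put

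$$\rho_x=\frac{\langle\nabla J_x,\nabla J\rangle}{W},\qquad \rho=\max_x\rho_x,\qquad \nabla J_{x,\perp}=\nabla J_x-\rho_x\nabla J .$$

Since $\mathbb E_{z\sim d_0}[\nabla J_z]=\nabla J$, we have

$$\mathbb E_z[\rho_z]=1,\qquad \mathbb E_z[\nabla J_{z,\perp}]=0,\qquad \rho\ge1. \tag{2}$$

**The Three Flows.** The vanilla, normalized greedy, and raw greedy flows start at a common $\theta_0$. For almost every $t\in[0,T)$, where $T\le\infty$, they satisfy

$$\dot\theta^{(e)}_t=\nabla J(\theta^{(e)}_t),\qquad \dot\theta^{(i)}_t=\frac{\nabla J_{x^*}(\theta^{(i)}_t)}{\rho(\theta^{(i)}_t)},\qquad \dot\theta^{(g)}_t=\nabla J_{x^*}(\theta^{(g)}_t).$$

Where $W=0$ the ratio $\rho$ is undefined, and we take the normalized field to be zero. Under the PL assumption of [GPF] such points are global maximizers, so this convention affects no objective value.

## 4 ORTHOGONAL STEERING AND GLOBAL DOMINANCE

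**The Assumptions.** We keep the numbering of [GPF]. Assumptions 2–4 concern the points of $\Theta_0$ with $W>0$. Their statements presuppose that $W$ is differentiable at those points. We do not require $\nabla W$ to be continuous.

**Assumption 1** (Parameterization Regularity)**.** *For all $x,y$, the score $\nabla\log\pi_\theta(y|x)$ exists, has norm at most $G_1$, and is $G_2$-Lipschitz in $\theta$. Each flow stays in $\Theta_0\subseteq\mathbb R^d$ and, on every initial time interval, is the unique absolutely continuous solution of its equation in $\Theta_0$.*

**Assumption 2** (Level-Speed Consistency)**.** *The function $A=\langle\nabla W,\nabla J\rangle$ satisfies $A(\theta_1)=A(\theta_2)$ whenever $J(\theta_1)=J(\theta_2)$ and $W(\theta_1)=W(\theta_2)$.*

**Assumption 3** (Projection–Steering Regularity)**.** *Write $S_x=\langle\nabla W,\nabla J_{x,\perp}\rangle/W^2$. There are constants $0<\lambda\le\Lambda<\infty$ and $\epsilon_c\ge0$ such that, at each state, $\rho_x\ge\rho_z$ implies*

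$$\lambda(\rho_x-\rho_z)-\epsilon_c\le S_x-S_z\le\Lambda(\rho_x-\rho_z)+\epsilon_c .$$

**Assumption 4** (Minimal Improvement Ratio)**.** *$\rho\ge\rho_{\min}$ for a constant $\rho_{\min}>1$.*

**Interpretation.** Assumptions 1, 3, and 4 are those of [GPF]. The quantity $A$ is the acceleration of $J$ under the vanilla flow, so Assumption 2 says that level and speed determine this acceleration. The corresponding assumption of [GPF] requires, whenever $J(\theta_1)=J(\theta_2)$, that

$$\left|\frac{A(\theta_1)}{W^2(\theta_1)}-\frac{A(\theta_2)}{W^2(\theta_2)}\right|\le L\left|\log\frac{W(\theta_1)}{W(\theta_2)}\right| .$$

Ours is its special case $W(\theta_1)=W(\theta_2)$. We omit the fifth assumption of [GPF], the PL inequality $W\ge2\nu(J^*-J)$. The theorems below therefore contain Theorems 1 and 2 of [GPF].

**Normalized Greedy versus Vanilla.** The main result compares the two flows that obey Eq. 1.

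**Theorem 1** (Global Dominance for Normalized Greedy)**.** *Suppose that Assumptions 1–4 hold and $\delta:=\lambda(\rho_{\min}-1)-\epsilon_c>0$. Then*

$$J(\theta^{(i)}_t)\ge J(\theta^{(e)}_t)\qquad\text{for all }t\in[0,T).$$

The proof, in App. C.1, has two steps. Averaging Assumption 3 shows that the normalized flow has acceleration strictly greater than $A$. If this flow ever fell behind, we would look at the earlier moment when its lead, measured in time, was largest. There it would match a vanilla state in level and speed without accelerating faster, which is a contradiction.

**Raw versus Normalized Greedy.** The raw flow traverses the normalized orbit at least as quickly. The time change in App. C.2 gives the full ordering.

**Theorem 2** (Dominance for the Greedy Flow)**.** *Under the hypotheses of Theorem 1,*

$$J(\theta^{(g)}_t)\ge J(\theta^{(i)}_t)\ge J(\theta^{(e)}_t)\qquad\text{for all }t\in[0,T).$$

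## 5 CONCLUSIONS, DISCUSSIONS, AND LIMITATIONS

**Conclusion.** Global dominance follows from a strict acceleration advantage at equal level and equal speed.

**Why the Other Steps Disappear.** At a tangency the two speeds agree. The distortion term that [GPF, Eqs. 87–94] controls by a comparison principle and Grönwall's inequality is therefore zero. The objective curves are never inverted, so no arrival times are needed [GPF, Eqs. 73–78]. Nor must we determine which levels both flows reach, or which flow attains the optimum first. The inversion and the continuation were the steps that used the PL inequality.

**Limitations.** The earlier proof also yields, as an intermediate estimate, an explicit lower bound on the equal-level speed ratio. Ours does not. We also use the upper bound in Assumption 3, which [GPF] assumes but does not need, to handle prompts that are nearly maximal. Whether Assumption 3 holds for language models is not addressed here.

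## A PRELIMINARIES

### A.1 The Contextual-Bandit Model

A prompt $x\in\mathcal X$ is drawn from $d_0$, a token sequence $y$ is drawn from $\pi_\theta(\cdot|x)$, and a verifier returns $R(x,y)\in[0,R_{\max}]$. The single-prompt return and its gradient are

$$J_x(\theta)=\sum_yR(x,y)\,\pi_\theta(y|x),\qquad \nabla J_x(\theta)=\sum_yR(x,y)\,\pi_\theta(y|x)\,\nabla\log\pi_\theta(y|x). \tag{3}$$

### A.2 Related Work

**Greedy-Prompt Flows.** The model and the dominance theorems are due to [GPF], which contains the only earlier proof we know. We retain two of its ideas: averaging Assumption 3 over the competing prompt, and relating the two greedy flows by a time change. The smoothness estimate in App. B is standard [Zhang et al., 2019; Papini et al., 2019], and a version appears in [GPF, App. H].

**Sliding.** Translating one graph until it touches another, and then ruling out the contact, is a classical technique for elliptic equations [Berestycki & Nirenberg, 1991]. Our contribution is to apply it to the objective curves of these flows.

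**Motion along Level Sets.** Teleportation methods also seek faster optimization by increasing the gradient norm within a level set [Zhao et al., 2022; Mishkin et al., 2024]. They do so by jumps, whereas the greedy flows steer continuously.

## B PROOFS: REGULARITY ALONG THE FLOWS

By Eq. 3, $\|\nabla J_x\|_2\le D:=R_{\max}G_1$. Since $\rho\ge1$, each flow is $D$-Lipschitz in time. Along any of them, the probability $p=\pi_{\theta_t}(y|x)$ and its score $\psi$ satisfy $|\dot p|\le G_1Dp$ and $\|\dot\psi\|_2\le G_2D$ almost everywhere. Hence $\|\frac{\mathrm d}{\mathrm dt}(p\psi)\|_2\le(G_1^2+G_2)Dp$. Integrating in time and summing over $y$ in Eq. 3 gives

$$\|\nabla J_x(\theta_t)-\nabla J_x(\theta_{t'})\|_2\le R_{\max}(G_1^2+G_2)D\,|t-t'|\qquad\text{for every }x. \tag{4}$$

In particular, $\nabla J$ and $W$ are continuous along each flow, and so is $\rho$ wherever $W>0$.

By the chain rule, $J$ is nondecreasing along all three flows. Along the vanilla and normalized flows, it is a $C^1$ function of time satisfying Eq. 1. By uniqueness, these two flows remain at rest once $W$ vanishes.

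## C PROOFS: GLOBAL DOMINANCE

### C.1 Normalized Greedy Flow

**The Acceleration Advantage.** Fix $t\in[0,T)$ with $W(\theta^{(i)}_t)>0$. Quantities written without an argument are evaluated at $\theta^{(i)}_t$. We claim that

$$W(\theta^{(i)}_{t+h})\ge W+h\left(A+\frac{\delta W^2}{\rho}\right)-o(h)\qquad\text{as }h\downarrow0. \tag{5}$$

For any prompts $x,z$, Assumption 3 gives $S_x-S_z\ge\kappa(\rho_x-\rho_z)-\epsilon_c$, where $\kappa=\lambda$ if $\rho_x\ge\rho_z$ and $\kappa=\Lambda$ otherwise. Since $\rho_x,\rho_z\le\rho$, in both cases

$$S_x-S_z\ge\lambda(\rho-\rho_z)-\Lambda(\rho-\rho_x)-\epsilon_c .$$

Averaging over $z\sim d_0$ and using Eq. 2 and Assumption 4, we obtain

$$S_x\ge\delta-\Lambda(\rho-\rho_x). \tag{6}$$

Let $x_h=x^*(\theta^{(i)}_{t+h})$. By Eq. 4 and the bound $\|\nabla J_x\|_2\le D$, we have $\nabla J_x(\theta^{(i)}_{t+h})\to\nabla J_x$ and $\rho_x(\theta^{(i)}_{t+h})\to\rho_x$ uniformly in $x$. Thus both $\rho(\theta^{(i)}_{t+h})$ and $\rho_{x_h}$ tend to $\rho$. The normalized field at $\theta^{(i)}_{t+h}$ is therefore $\nabla J+\nabla J_{x_h,\perp}/\rho+o(1)$. By Eq. 6, for almost every $h$,

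$$\big\langle\nabla W,\dot\theta^{(i)}_{t+h}\big\rangle=A+\frac{W^2S_{x_h}}{\rho}+o(1)\ge A+\frac{\delta W^2}{\rho}-o(1).$$

Integrating this bound proves Eq. 5, because $W(\theta^{(i)}_{t+h})=W+\langle\nabla W,\theta^{(i)}_{t+h}-\theta^{(i)}_t\rangle+o(h)$.

**The Largest Lead.** Write $u(t)=J(\theta^{(i)}_t)$ and $v(s)=J(\theta^{(e)}_s)$. Suppose that $u(b)<v(b)$ for some $b<T$. Choose $(t,s)$ to maximize $s-t$ on the compact set

$$K=\{(t,s)\in[0,b]^2:\ u(t)\ge v(s)\}.$$

Since $(0,0)\in K$, we have $t\le s$. Since $v(s)\le u(t)\le u(b)<v(b)$, we have $s<b$. Moreover,

$$f(h):=u(t+h)-v(s+h)\le0\qquad\text{for }-t\le h<b-s. \tag{7}$$

Indeed, if $f(h)>0$, then $(t+h,\,s+h+\varepsilon)\in K$ for small $\varepsilon>0$, contradicting maximality. As $(t,s)\in K$, it follows that $f(0)=0$.

Next, $f'(0)=0$. If $t>0$, this holds because $0$ is an interior maximum of $f$. If $t=0$, then $\int_0^s\|\dot\theta^{(e)}_r\|_2^2\,\mathrm dr=v(s)-v(0)=0$, so $\theta^{(e)}_s=\theta_0=\theta^{(i)}_t$ and Eq. 1 gives $f'(0)=0$.

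The states $\theta^{(i)}_t$ and $\theta^{(e)}_s$ thus have the same $J$ and the same $W$. This $W$ is positive, since otherwise the vanilla flow would rest from time $s$ onward and $v(s)=v(b)$. By Assumption 2, the two states also have the same $A$. The chain rule gives $W(\theta^{(e)}_{s+h})=W+hA+o(h)$, and subtracting this from Eq. 5 yields

$$f'(h)=W(\theta^{(i)}_{t+h})-W(\theta^{(e)}_{s+h})\ge\frac{\delta W^2}{\rho}\,h-o(h)>0$$

for all small $h>0$. Since $f(0)=0$, this contradicts Eq. 7 and proves Theorem 1. ∎

### C.2 Raw Greedy Flow by a Time Change

Fix $b\in(0,T)$, and suppose first that $W(\theta^{(i)}_t)>0$ on $[0,b]$. On that interval, the clock

$$\tau(t)=\int_0^t\frac{\mathrm dr}{\rho(\theta^{(i)}_r)}\le t$$

is $C^1$ with positive derivative. By the chain rule, $\theta^{(i)}\circ\tau^{-1}$ solves the raw greedy equation on $[0,\tau(b)]$. Uniqueness and monotonicity give

$$J(\theta^{(i)}_b)=J(\theta^{(g)}_{\tau(b)})\le J(\theta^{(g)}_b).$$

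If instead $W(\theta^{(i)}_t)$ first vanishes at some $t_0\le b$, the inequality holds at $t_0$ by continuity, or trivially if $t_0=0$. It persists afterwards because $J(\theta^{(i)}_t)$ is constant and $J(\theta^{(g)}_t)$ is nondecreasing. Together with Theorem 1, this proves Theorem 2. ∎
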